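# The Cost of Tradeoff Resolution in Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A tradeoff arises when a decision affects a target along paths of opposite sign. We ask whether the net sign is cheaper to find than a number, for a Boolean decision and target and no evidence. First, for every signed graph and every choice of state spaces, finding the sign is polynomial-time equivalent to computing exact influences in certain explicit subnetworks, with the arc signs erased. Second, in Boolean networks the sign remains PP-complete under the promise that it survives changing every probability by up to 0.05. Under the same promise, a posterior can be compared with a threshold in randomized polynomial time with an NP oracle. At fixed precision the qualitative question is therefore the harder one, unless the polynomial hierarchy collapses. Hardness persists for arbitrarily weak links, with a tolerance that is a small constant fraction of their strength. Finally, for fixed tolerance and in-degree, robust Boolean instances with $k$ non-positive arcs can be solved in randomized time $2^{O(k)}$ times a polynomial, with an NP oracle.

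## 1 Introduction

A decision maker usually needs the direction of an effect more than its size. Much of qualitative probabilistic reasoning rests on the expectation that the direction is also cheaper to obtain. It is, when all paths from decision to target have the same sign (Wellman 1990; Druzdzel & Henrion 1993). For competing paths, Liu and Wellman (1998) proved NP-hardness in the worst case, and proposed doing only as much numerical work as the tradeoff requires.

That hardness result leaves two hopes intact. The first concerns structure: a particular graph, with nearly all of its signs in agreement, might make the sign much easier than the value. The second concerns precision: a conclusion that survives substantial errors in every probability might need only approximate computation.

In this paper we examine both. We identify the *cores* of a signed network, and prove that resolving its tradeoff is equivalent to evaluating these cores exactly (Theorem 1). The equivalence holds network by network and uses no complexity assumption. Unless some intermediate Boolean node lies on every path from decision to target, a single tradeoff makes the whole relevant network one core.

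We then show that low precision does not rescue the general problem. The sign is PP-complete even when it is determined by the probabilities rounded to the nearest tenth (Theorem 2). A similar statement holds for bounded-degree networks with arbitrarily weak links (Theorem 3). Robustness does reduce two other tasks to approximate counting: posterior threshold queries, and tradeoffs with few non-positive arcs (Theorems 4 and 5).

Section 2 fixes the setting. Section 3 treats structure, and Sections 4 to 6 treat precision. We close with a comparison to earlier work.

## 2 Qualitative probabilistic networks

### 2.1 Influences and quantifications

A qualitative probabilistic network (QPN) is a directed acyclic graph on $n$ nodes with arcs marked $+$, $-$ or $?$. Node $V$ has states $0,\dots,m_V-1$, where $2\le m_V\le m$. We store its table as

$$\theta_V(j\mid x)=\Pr(V\ge j\mid \text{parents}=x),\qquad 1\le j<m_V.$$

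A positive arc $U\to V$ requires these numbers to be nondecreasing in the state of $U$. A negative arc requires them to be nonincreasing, and $?$ requires nothing. A *quantification* is a choice of probability tables meeting these requirements. It is *strict* if all probabilities are positive and all required inequalities are strict.

Throughout, the decision $D$ is a Boolean root, the target $T$ is Boolean, and influence queries carry no evidence. After pruning, we assume that every node other than $T$ is an ancestor of $T$. The *influence* is

$$\Delta(\theta)=\Pr(T=1\mid D=1)-\Pr(T=1\mid D=0).$$

It is a polynomial with integer coefficients and degree less than $n$, and it is affine in each table separately. The QPN is *ambiguous* if some directed $D$–$T$ path contains a $?$, or two such paths have opposite sign products.

We use the *standard coupling*: draw independent uniform variables $\xi_V\in[0,1)$, and let $V$ be the number of $j$ with $\xi_V<\theta_V(j\mid x)$. When all arcs are positive, raising $D$ lowers no node. We also use the fact that changing every table row by at most $\varepsilon$ in total variation changes $\Delta$ by at most $2n\varepsilon$.

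### 2.2 Exact and robust tradeoff resolution

**Definition 1** *A* resolver *for a QPN takes a strict rational quantification and returns the sign of $\Delta$. When $\Delta=0$ it may return either sign.*

**Definition 2** *Consider a Boolean network with rational* nominal *tables, and a tolerance $0<\delta\le1$. A $\delta$-completion is any choice of probability tables whose entries are within $\delta$ of the nominal ones. The instance is $\delta$-robust if $\Delta>0$ in every $\delta$-completion, or $\Delta<0$ in every one.*

Completions may vary all entries independently, and need not respect arc signs. *Robust tradeoff resolution* is the task of finding the sign of an instance promised to be robust. It lies in PP, since with a fair prior on $D$ the nominal network has $\Pr(T=D)=(1+\Delta)/2$. Our hardness proofs for this task are many-one reductions that produce only robust instances.

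For a formula $\varphi$ in $x_1,\dots,x_\ell$, let $\operatorname{gap}(\varphi)$ be the number of satisfying assignments minus the number of falsifying ones. Deciding whether the gap is positive is PP-complete (Gill 1977). We may assume that it is nonzero. Indeed, gaps are even, and

$$(\neg z\wedge\varphi)\vee\bigl(z\wedge z'\wedge(x_1\vee\dots\vee x_\ell)\bigr)$$

has gap $2\operatorname{gap}(\varphi)-2$.

## 3 Recovering numbers from signs

### 3.1 Blocks and cores

A *bottleneck* is a Boolean node lying on every directed $D$–$T$ path. List the bottlenecks in order as $D=B_0,B_1,\dots,B_r=T$. *Segment* $i$ consists of the nodes on directed paths from $B_{i-1}$ to $B_i$, excluding $B_{i-1}$. It is ambiguous if those paths contain a $?$ or disagree in sign.

The segments partition the proper descendants of $D$. We call the remaining nodes, other than $D$, the *context*. Every arc leaving $D$ or a descendant of $D$ lies on a $D$–$T$ path. Hence a parent of a node in segment $i$ is $B_{i-1}$, another node of that segment, or a context node.

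**Definition 3** *Delete $D$ and all arcs leaving bottlenecks. The connected components that remain, ignoring directions, are the* blocks*. A* core *is a block containing an ambiguous segment.*

A block $C$ consists of one or more whole segments and some context nodes. Its segments need not be consecutive. We regard $C$ as a QPN by chaining its segments in order: a new decision node feeds the first, and the last node of each feeds the next. This QPN has a single block. Write $\Delta_C$ for its influence.

**Lemma 1** *We have $\Delta=\prod_C\Delta_C$. If $C$ is not a core, then under a strict quantification $\Delta_C$ is nonzero and has the common sign of its paths.*

*Proof.* Given the context $c$, the bottlenecks form a two-state Markov chain. Thus $\Delta=\mathbb E_c\prod_i d_i(c)$, where $d_i(c)$ is the influence of $B_{i-1}$ on $B_i$ given $c$. The contexts of different blocks are independent, and $d_i$ depends only on the context of its own block. This gives the product.

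In an unambiguous segment, all paths from $B_{i-1}$ to any given node have one sign. Reverse the state order of the nodes reached negatively, so that all arcs on these paths become positive. In the standard coupling, raising $B_{i-1}$ then lowers nothing. By strictness, with positive probability it raises every node on a fixed path to $B_i$. So $d_i(c)$ has the stated sign for every $c$. ∎

**Theorem 1** *There are deterministic algorithms that do the following for every QPN $Q$.*

*(a) Given the exact influences of the cores under a strict quantification, find the sign of $\Delta$.*

*(b) Given a resolver for $Q$, compute $\Delta_C$ exactly for any core $C$ and any rational probability tables, whether or not they respect the signs.*

*Both run in time polynomial in the total size of the tables of $Q$ and the length of the input numbers. If those numbers have a $b$-bit common denominator, (b) makes $\operatorname{poly}(n,b,\log m)$ calls to the resolver.*

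The reduction adds no node, arc or state to $Q$. Part (a) follows from Lemma 1. We turn to (b).

### 3.2 Two constructions

A *direction* is a vector supported on the entries of one table. Distances between parameter vectors are in the maximum norm.

**Lemma 2** *For an ambiguous QPN, we can construct a point $\theta^\circ$ and a direction $e$ with the following property. If $\theta$ is within $\eta=1/(100n^2m^2)$ of $\theta^\circ$, then $\theta\pm e$ are strict quantifications and $\Delta(\theta-e)<0<\Delta(\theta+e)$.*

*Proof.* Say that $V$ *follows* its parent $U$ if $V$ takes its top state when $U>0$ (for a positive arc) or when $U=0$ (for a negative arc), and is $0$ otherwise. Such a table respects all signs. A $?$ may be followed either way. Nodes not mentioned below are constant.

We first find quantifications $\theta^+$ and $\theta^-$ that differ at one node $W$ and have influences $1$ and $-1$. If a $D$–$T$ path contains a $?$, let $W$ be its head. Let the nodes of that path follow their predecessors, with $W$ doing so in either of the two ways.

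Otherwise, let $W$ be the first node in topological order that is reached from $D$ with both signs. The two signs arrive through different parents, and we let $W$ follow one or the other. Every other proper descendant of $D$ follows a parent that is $D$ or a descendant of $D$. Along one fixed path from $W$ to $T$, we choose that parent to be the predecessor on the path.

Now let $\sigma_{UV}=1,-1,0$ for the signs $+,-,?$, and put

$$\bar\theta_V(j\mid x)=1-\frac j{m_V}+\frac1{4nm^2}\sum_U\sigma_{UV}x_U .$$

This satisfies every defining inequality with slack at least $1/(4nm^2)$. With $\lambda=1/(8n)$, define $\theta^\circ$ and $e$ by

$$\theta^\circ\pm e=(1-\lambda)\theta^\pm+\lambda\bar\theta .$$

These two points have slack greater than $2\eta$ and influences within $1/4$ of $\pm1$. A further move of size $\eta$ preserves strictness and changes the influence by at most $2nm\eta<1/4$. ∎

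Following one path and mixing with $\bar\theta$ in the same way gives every block a strict quantification whose influence has a known, nonzero sign. Fix the blocks other than $C$ at such quantifications. By Lemma 1, a resolver for $Q$ becomes a resolver for $C$. **We may therefore assume that $Q$ is a single core.**

**Lemma 3** *Let $U\to V$ be an arc such that $U$ is not a bottleneck. We can construct a point $\theta'$ and directions $h,h'$, in the tables of $U$ and $V$ respectively, such that*

$$\Delta(\theta'+ph+qh')=1-pq .$$

*Proof.* These tables need not respect signs. A node *copies* a parent if it is $1$ when that parent is nonzero, and $0$ otherwise. Nodes not mentioned are constant.

Suppose some $D$–$T$ path $R$ avoids $U$, and let its nodes copy their predecessors. Take a directed path starting with $U\to V$, and stop it at its first node on $R$. Let $U$ emit a signal with probability $p$, let $V$ accept it with probability $q$, and let later nodes pass it on. The node where the path meets $R$ is set to $0$ when it receives an accepted signal. Then $\Delta=1-pq$.

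Otherwise $U$ lies on every path, so it has at least three states. Choose $R$ through $U\to V$, and let its other nodes copy. Set $U=0$ when its predecessor is $0$. Otherwise set $U=2$ with probability $p$, and $U=1$ with probability $1-p$. Let $\Pr(V=1)$ be $0$, $1$ and $1-q$ for $U=0$, $U=1$ and $U\ge2$. Again $\Delta=1-pq$. ∎

### 3.3 Exact evaluation via tradeoff resolution

Call the ball of radius $\eta$ about $\theta^\circ$ the *window*. There, define

$$\beta=\partial_e\Delta\in(0,1],\qquad \rho=\Delta/\beta\in(-1,1).$$

The resolver will give us $\rho$. The main task is to recover the scale $\beta$.

**Step 1: computing $\rho$.** The affine function $s\mapsto\Delta(\theta+se)$ vanishes at $s=-\rho(\theta)$. If $\theta$ and $e$ have common denominator $q$, this root has denominator at most $q^n$. Bisection with $O(n\log q)$ calls, followed by continued fractions, finds it exactly. Arbitrary answers at a tie do no harm, since the root stays in the closed search interval.

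Suppose $\theta$ and $\theta'$ lie in the window and differ in one table, and let $\mu$ be their midpoint. Both $\Delta$ and $\beta$ are affine in that table, so $\rho(\mu)$ is the $\beta$-weighted mean of $\rho(\theta)$ and $\rho(\theta')$. When these two values differ,

$$\frac{\beta(\theta')}{\beta(\theta)}=\frac{\rho(\mu)-\rho(\theta)}{\rho(\theta')-\rho(\mu)}. \tag{1}$$

For directions $g$ and $h$, define the polynomial

$$[g,h]=\partial_g\Delta\,\partial_h\Delta-\Delta\,\partial_g\partial_h\Delta ,$$

which has degree at most $2n$. Inside the window,

$$\rho(\theta+\gamma g)-\rho(\theta)=\frac{\gamma\,[e,g](\theta)}{\beta(\theta)\,\beta(\theta+\gamma g)}. \tag{2}$$

So we can test whether $[e,g]$ vanishes at any interior point.

**Step 2: making $\rho$ sensitive to every table.** We find a point $\theta^*$ within $\eta/2$ of $\theta^\circ$, and a direction $g_V$ in each table, such that every $[e,g_V](\theta^*)$ is nonzero.

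We use the following criterion (Shpilka & Volkovich 2010). Let $f\neq0$ be a polynomial over a field, affine in each variable. Then distinct variables $x,y$ occur in the same irreducible factor exactly when $f_xf_y-ff_{xy}\ne0$.

To verify this, note that the factors have disjoint sets of variables, so the expression vanishes if no factor contains both. If a factor $\phi$ contains both, the expression equals $(f/\phi)^2(\phi_x\phi_y-\phi\phi_{xy})$. Were it zero, $\phi$ would divide one of its own nonzero derivatives.

Start at $\theta^\circ$ with $g_W=e$, for which $[e,e]=\beta^2>0$. Add the other nodes along a spanning tree of the block. Suppose the current point is $\theta$, node $U$ has been treated, and its neighbor $V$ has not. Whichever way their arc points, Lemma 3 gives a point $\theta'$ and directions $h$ at $U$ and $h'$ at $V$ with $[h,h'](\theta')=1$. Consider

$$f(a,b,c,d)=\Delta\bigl(\theta+t(\theta'-\theta)+ae+bg_U+ch+dh'\bigr)$$

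over the field $\mathbb Q(t)$. It is affine in each of $a,b,c,d$. By the criterion:

- $a$ and $b$ share a factor, because $[e,g_U](\theta)\ne0$;
- $c$ and $d$ share a factor, because $[h,h'](\theta')\ne0$;
- $b$ and $c$ share a factor, because both occur in $f$, while $f_{bc}=0$ as they move the same table.

Hence $a$ and $d$ share a factor, and $[e,h']$ is not identically zero on this five-parameter family. Neither is any previously treated bracket.

The product of these brackets has degree at most $2n^2$. It is therefore nonzero somewhere on the grid where each parameter ranges over $\{0,\dots,2n^2\}\cdot\eta/(20n^3)$. We find such a point using (2), move to it, and set $g_V=h'$. Each move has size at most $\eta/(2n)$ and adds $O(\log(nm))$ bits to the common denominator.

**Step 3: evaluating at given tables $\omega$.** Let $\theta(t)=\theta^*+t(\omega-\theta^*)$, where $0\le t\le\eta/4$. Pass from $\theta^*$ to $\theta(t)$ one table at a time.

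If changing the table of $V$ changes $\rho$, equation (1) gives the ratio of the two values of $\beta$. If it does not, apply (1) twice, going through the point obtained by adding $(\eta/4)g_V$ to the current one. By (2), this works unless $[e,g_V]$ vanishes at the current point. That bracket is a polynomial in $t$ of degree at most $2n$, nonzero at $t=0$. So at most $2n^2$ values of $t$ fail, and we can recognize them.

For each other $t$, multiplying the ratios and $\rho(\theta(t))$ yields $\Delta(\theta(t))/\beta(\theta^*)$. This is a polynomial in $t$ of degree less than $n$. Trying $3n^2+1$ equally spaced values gives enough points to interpolate it. At $t=1$ we obtain $\Delta(\omega)/\beta(\theta^*)$.

Repeat with $\theta^+$ in place of $\omega$. Since $\Delta(\theta^+)=1$, the quotient of the two results is $\Delta(\omega)$.

We have evaluated $\rho$ at $\operatorname{poly}(n)$ points, each with a common denominator of $\operatorname{poly}(n,b,\log m)$ bits. This proves Theorem 1. ∎

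### 3.4 Networks without intermediate bottlenecks

**Corollary 1** *Let $Q$ be ambiguous, with no bottleneck other than $D$ and $T$. A resolver for $Q$ computes $\Pr(T=1\mid D=d)$ exactly, with polynomial overhead, for every rational Bayesian network on the same graph and state spaces.*

*Proof.* Here $Q$ is itself a core. List the proper descendants of $D$ topologically as $V_1,\dots,V_s=T$. Let $P_i$ be the probability of $T=1$ when $D=d$ and $V_1,\dots,V_i$ are forced to $0$. We want $P_0$, and $P_s=0$.

Each difference $P_{i-1}-P_i$ is an influence on the same graph. In the tables of $V_i,\dots,V_s$, substitute $d$ for $D$ and $0$ for $V_1,\dots,V_{i-1}$. Let $V_1,\dots,V_{i-1}$ relay the actual value of $D$. Finally, let $V_i$ use its substituted table if it receives $1$, and take state $0$ otherwise. Theorem 1 evaluates this influence, and we sum over $i$. ∎

The hypothesis holds for every ambiguous network with a direct arc $D\to T$. It also holds for every ambiguous network whose other nodes all have at least three states.

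**Corollary 2** *Assume the Exponential Time Hypothesis. Take any recursively enumerable class of pruned, ambiguous signed graphs $G$ with bounded in-degree and unbounded moral-graph treewidth $w$. If the state spaces of nodes other than $D$ and $T$ are part of the input, no resolver for the class runs in time $f(G)L^{o(w/\log w)}$ on inputs of length $L$.*

*Proof.* Under this hypothesis, Marx (2010) excludes that running time for binary constraint satisfaction on any recursively enumerable class of constraint graphs with unbounded treewidth. Apply his theorem to the moral graphs with $D$ and $T$ deleted, which have treewidth at least $w-2$.

Given constraints over $\{1,\dots,q\}$ with $q\ge2$, give each remaining node the states $0,\dots,q$. Assign each constraint to a family (a node and its parents) containing both of its variables. Each node draws a uniform nonzero state, but falls to $0$ if a parent is $0$ or an assigned constraint fails. Then $q^{n-2}\Pr(T=1\mid D=1)$ is the number of solutions, and Corollary 1 applies. ∎

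## 4 Robust tradeoffs

The reduction above asks about extremely close ties. Elicited probabilities could not support such distinctions, so one might expect the difficulty of exact counting to disappear once we exclude them. It does not.

**Theorem 2** *Robust tradeoff resolution with $\delta=0.05$ is PP-complete. This holds for Boolean networks with at most three parents per node and nominal entries in $\{0,\frac12,1\}$. A formula in $\ell$ variables reduces to a network whose nominal tables have $O(\ell)$ negative arcs, with all other arcs positive.*

Ordinary fault tolerance is not enough here. The signal is exponentially small, while the last node errs with constant probability. We must make that error probability depend on the intended output and on almost nothing else.

### 4.1 Formulas that forget their inputs

**Lemma 4** *Let $f$ be a formula of depth $h$ in some existing nodes $x$, built from two-input AND and OR gates, and let $t\ge0$ be an integer. We can attach $2^{O(h+t)}$ new nodes, each with at most three parents and a monotone truth table as its nominal table. In every $0.05$-completion, the output node $Y$ satisfies*

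*(i) $\Pr(Y\ne f(x)\mid x)\le0.1$;*

*(ii) $|\Pr(Y=1\mid x)-\Pr(Y=1\mid x')|\le(3/4)^t$ whenever $f(x)=f(x')$.*

*Proof.* The new nodes form a tree whose leaves copy the inputs. Disjoint subtrees are thus independent given $x$.

Part (i) is von Neumann's (1956) construction. If the inputs of an AND or OR node each err with probability at most $0.1$, the node errs with probability at most $0.25$. A majority of three independent copies turns an error bound $p$ into $0.05+3p^2-2p^3$. Four levels of majorities take the bound through $0.21$, $0.17$, $0.13$ and $0.1$, and further levels preserve $0.1$. We do this after every gate of $f$.

For (ii), put a majority tree of depth $t$ on top of $3^t$ copies. Consider a majority node whose parents have the same intended value, each with error at most $0.1$. Changing one parent changes its table entry by at most $0.05$ if the other two agree. They disagree with probability at most $0.2$. So its output probability has derivative at most $1/4$ in absolute value with respect to each parent's probability. Each level therefore multiplies the largest discrepancy between $x$ and $x'$ by at most $3/4$. ∎

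### 4.2 Counting via robust tradeoff resolution

We prove Theorem 2. Let $\varphi$ have $\ell$ variables and nonzero gap. We may assume that its depth is logarithmic in its size (Spira 1971).

**Nearly uniform assignments.** Justesen (1972) constructs, in polynomial time, binary linear codes of constant rate and constant relative distance. By repeating coordinates we obtain an $\ell\times L$ matrix $G$ over $\mathbb F_2$, with $L=O(\ell)$, such that every nonempty sum of rows has weight at least $\ell$.

Create roots $a_i,b_i$ for $i\le L$, with nominal prior $1/2$. Call their values *valid* if $a_i\ne b_i$ for all $i$. In any completion $\Pr(a_i\ne b_i)\ge0.495$, so validity has probability at least $3^{-L}$. Given validity, the $a_i$ are independent, and

$$|\mathbb E(-1)^{a_i}|\le0.1/0.495<1/4 .$$

Every nontrivial parity of $Ga$ then has bias at most $4^{-\ell}$.

Let $s(y)=1$ if $\varphi(y)$ holds, and $s(y)=-1$ otherwise. The absolute values of its Fourier coefficients sum to at most $2^{\ell/2}$. Hence

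$$\bigl|\mathbb E[s(Ga)\mid\text{valid}]-2^{-\ell}\operatorname{gap}(\varphi)\bigr|\le2^{-\ell}. \tag{3}$$

**The ideal output.** Write a logarithmic-depth formula for $\neg\varphi(Ga)$. Push its negations to the leaves and replace each $\neg a_i$ by $b_i$, obtaining a monotone formula $g$. Define

$$A=(D\vee g)\wedge\bigwedge_i(a_i\vee b_i),\qquad A'=(D\wedge g)\vee\bigvee_i(a_i\wedge b_i),\qquad F=A\wedge\neg A'.$$

On invalid inputs $F=0$. On valid inputs $F=D$ if $\varphi(Ga)$ holds, and $F=\neg D$ otherwise. Let $\Gamma$ be the influence of $D$ on $F$. Since $|\operatorname{gap}(\varphi)|\ge2$, equation (3) shows that in every completion $\Gamma$ has the sign of the gap, and

$$|\Gamma|\ge3^{-L}2^{-\ell}. \tag{4}$$

**The network.** We build layers $X_0,\dots,X_N$, each with $N$ nodes, for an odd $N$ chosen below.

Each node of $X_0$ has nominal table $u\wedge\neg v$. Its parents $u$ and $v$ are the outputs of private trees for $A$ and $A'$ from Lemma 4. This accounts for all $N$ negative arcs.

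For $j\ge1$, each node of $X_j$ is the output of a private tree for the majority of $X_{j-1}$, with $t$ least such that $(3/4)^t\le1/(2N)$. Majority has explicit monotone formulas of depth $O(\log N)$ (Ajtai, Komlós & Szemerédi 1983), so these trees have polynomial size. Let $T$ be one node of $X_N$, and prune.

**Analysis.** Fix a completion, and write $z=(D,a,b)$. Given $z$, the nodes of $X_0$ differ from $F(z)$ independently, each with probability at most $1/4$. By Hoeffding's inequality, their majority is wrong with probability at most $e^{-N/8}$. The same bound applies to a change of majority between consecutive layers.

Take two values of $X_{j-1}$ with the same majority. They give product distributions for $X_j$, at total variation distance at most $1/2$ by Lemma 4(ii).

Now run the network from two inputs $z,z'$ with $F(z)=F(z')$. Couple each layer optimally, and keep the runs equal once they meet. As long as both majorities are correct, each step makes them meet with probability at least $1/2$. They therefore differ at layer $N$ with probability at most

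$$\varepsilon=2^{-N}+2Ne^{-N/8}.$$

Choose inputs $z_0,z_1$ with $F(z_v)=v$, and set $p_v=\Pr(T=1\mid z_v)$. We have shown that $\Pr(T=1\mid z)$ is within $\varepsilon$ of $p_{F(z)}$ for every $z$. Also $p_1-p_0\ge0.8-2\varepsilon$. Averaging over the roots gives

$$|\Delta-(p_1-p_0)\Gamma|\le2\varepsilon .$$

Some $N=O(\ell)$ makes $\varepsilon\le3^{-L}2^{-\ell}/10$. By (4), $\Delta$ then has the sign of $\operatorname{gap}(\varphi)$ in every completion. ∎

## 5 Weak influences

### 5.1 Motivation and definitions

Theorem 2 relies on nearly deterministic nodes that restore a signal, and on nodes with many children. Neither is essential.

**Theorem 3** *There is an absolute constant $\delta_0>0$ such that, for every rational $0<\tau\le1/2$, robust tradeoff resolution with tolerance $\delta_0\tau$ is PP-complete. This holds for Boolean networks with at most 19 parents and two children per node, and nominal entries in $\{\frac12-\tau,\frac12,\frac12+\tau\}$.*

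We derive this from a general statement about signed sums of products. A *tensor network* is a loopless multigraph with a finite-dimensional real Euclidean space on each edge and a tensor at each vertex. Its *value* is the contraction along all edges. We use Euclidean norms. The contraction of two tensors has norm at most the product of their norms.

Let $\mathbb F$ be the field of eight elements, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$, so that $\chi(1)=-1$.

**Definition 4** *A* basic tensor *has $a\le6$ legs indexed by $\mathbb F$, and has the form*

$$A(x)=\mathbf 1[x\in\Lambda]\,\chi(P(x)).$$

*Here $P$ is a polynomial of degree at most three. The set $\Lambda\subseteq\mathbb F^a$ is a subspace on which each coordinate is not identically zero and is determined by the others.*

*A* basic network *consists of basic tensors. An $\varepsilon$-perturbation of it embeds each edge space $\mathbb R^{\mathbb F}$ isometrically in a possibly larger space, and then moves each tensor by at most $\varepsilon$.*

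Allowing larger edge spaces is what lets us iterate the next lemma.

### 5.2 Squaring the error

**Lemma 5** *There is an absolute constant $K\ge1$ with the following property. Every basic network $\mathcal N$ can be encoded efficiently as a basic network $\mathcal N'$ with at most 76 times as many tensors. For $\varepsilon\le1/K$, the value of any $\varepsilon$-perturbation of $\mathcal N'$ is a positive multiple of the value of some $K\varepsilon^2$-perturbation of $\mathcal N$.*

*Proof.* There are finitely many basic tensors, so all constants below are absolute.

**The code.** Fix distinct nonzero $\alpha_1,\dots,\alpha_4\in\mathbb F$. Choose Lagrange weights $\lambda_i$ such that $\sum_i\lambda_ip(\alpha_i)=p(0)$ for every $p$ of degree at most three. Encode $s\in\mathbb F$ in four *shares* by the isometry

$$V|s\rangle=8^{-1/2}\sum_{r\in\mathbb F}|s+\alpha_1r,\dots,s+\alpha_4r\rangle .$$

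Each share is uniform, and the other three determine $s$ and $r$. Hence any operator $E$ acting on a single share satisfies

$$V^{\mathsf T}EV=\kappa I\quad\text{for some scalar }\kappa. \tag{5}$$

We use three operators of the form $\sum_{r\in\mathbb F}S(r)$, where $S(r)=\bigotimes_iU_i(r)$. Two are checks. For each $h$ in a basis of the annihilator of $(1,1,1,1)$ and $(\alpha_1,\dots,\alpha_4)$, let $U_i(r)$ multiply by $\chi(rh_iy_i)$, where $y_i$ is share $i$. The third is a shift, in which $U_i(r)$ adds $\alpha_ir$ to share $i$. In each case $S(r)$ is orthogonal and $S(r)V=V$.

Each operator is implemented by a *ring* of four basic tensors. Tensor $i$ has an input and an output leg for share $i$, and two ring legs forced to carry the same $r$.

**The gadget.** Replace each edge by four edges. Replace $A$ by four *central* tensors $\mathbf 1_\Lambda\,\chi(\lambda_iP)$, one for each share. On each of its $a$ legs, attach the two check rings and then the shift ring. This uses at most $4+12a\le76$ tensors.

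The gadget equals $cV^{\otimes a}A$ with $c>0$. Up to a positive constant, this remains true if the rings on any one leg are omitted.

To see this, note that the omitted coordinate is a linear function of the others on $\Lambda$. The remaining checks therefore force the arguments of the central tensors to be $s+\alpha_ir$, with $s,r\in\Lambda$. The product of their phases is $\chi(P(s))$. The omitted coordinate is not identically zero on $\Lambda$, so the shifts on the other legs make $r$ uniform on $\mathbb F^a$.

**Single errors.** Expand a perturbed gadget multilinearly. Terms containing two or more error tensors have total norm $O(\varepsilon^2)$. In a term with one error tensor $E$, its unperturbed neighbors restrict its internal legs to $\mathbb R^{\mathbb F}$.

Suppose $E$ replaces central tensor $i$. All rings are intact, so the result lies in the image of $V^{\otimes a}$. The other three central tensors still force $s,r\in\Lambda$. The coefficient of the encoding of $s$ is thus a constant times

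$$A(s)\sum_{r\in\Lambda}E(s+\alpha_ir)\,\chi\bigl(\lambda_iP(s+\alpha_ir)\bigr).$$

For $s\in\Lambda$, the sum does not depend on $s$. This term is a scalar multiple of the ideal gadget.

Suppose instead that $E$ replaces tensor $i$ of a ring on leg $j$. The other legs are intact, so the tensor entering this ring is already a multiple of $V^{\otimes a}A$. The other three ring tensors force both ring legs of $E$ to carry the same $r$. Write $E_r$ for the resulting operator on share $i$.

On the image of $V$, the faulty ring acts as $\sum_rE_rU_i(r)^{-1}$, which involves share $i$ alone. Each later ring $R$ satisfies $V^{\mathsf T}R=8V^{\mathsf T}$. By (5), this term replaces $V$ on leg $j$ by $\kappa V+J$, where $V^{\mathsf T}J=0$ and $|\kappa|,\|J\|=O(\varepsilon)$.

Summing all terms, the perturbed gadget is

$$c(1+\kappa)\Bigl[\Bigl(\bigotimes_j(V+J_j)\Bigr)A+O(\varepsilon^2)\Bigr], \tag{6}$$

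with $V^{\mathsf T}J_j=0$ and $|\kappa|,\|J_j\|=O(\varepsilon)$.

**Removing the first-order terms.** Consider an edge of $\mathcal N$ whose two ends carry $J$ and $J'$ in (6). On the product of its four edge spaces, set

$$M=I-JV^{\mathsf T}+VJ'^{\mathsf T}.$$

For small $\varepsilon$ this is invertible. Applying $M$ at one end and $M^{-\mathsf T}$ at the other leaves the value unchanged. Direct multiplication gives

$$M(V+J)=V+O(\varepsilon^2),\qquad M^{-\mathsf T}(V+J')=V+O(\varepsilon^2).$$

Do this on every edge, and remove the factors $c(1+\kappa)$, which are positive for small $\varepsilon$. Every gadget becomes $V^{\otimes a}A+O(\varepsilon^2)$. Since $V$ is an isometry, this is the required perturbation of $\mathcal N$. ∎

### 5.3 From tensors to tradeoffs

We prove Theorem 3. Write $\neg\varphi$ with AND and NOT gates, and introduce a variable over $\mathbb F$ for each input and gate. Impose the equations $x^2+x=0$ for inputs, $z+xy=0$ for AND gates, and $z+x+1=0$ for NOT gates. Give each equation $q=0$ a multiplier $u_q$. Summing

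$$\chi\Bigl(z_{\rm out}+\sum_qu_q\,q\Bigr)$$

over all variables and multipliers gives a positive integer multiple of $\operatorname{gap}(\varphi)$.

This sum is the value of a basic network. Each monomial becomes a tensor with two equal legs for each of its at most three variables. The legs of each variable are joined in a cycle, with an identity tensor inserted if needed to avoid a loop.

Suppose this network has $N$ tensors. Each has norm at most $8^3$, so for $\varepsilon\le1$ an $\varepsilon$-perturbation changes the value by at most $N\varepsilon\,513^N$. Apply Lemma 5 a total of $j=\log_2N+O(1)$ times. The result has polynomial size. Each of its $1/(2K)$-perturbations has the sign of a $2^{-2^j}$-perturbation of the original, and hence the sign of $\operatorname{gap}(\varphi)$.

Let $A_1,\dots,A_R$ be the resulting tensors. For each edge create three Boolean roots with nominal prior $1/2$, encoding an element of $\mathbb F$. Create a chain $D=Y_0\to Y_1\to\dots\to Y_R=T$. Give $Y_i$ the roots $x$ of the edges of $A_i$ as further parents, with nominal table

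$$\Pr(Y_i=1\mid Y_{i-1},x)=\tfrac12+\tau\,Y_{i-1}A_i(x).$$

The degree bounds hold. In a $\delta_0\tau$-completion, the influence of $Y_{i-1}$ on $Y_i$ given $x$ is within $2\delta_0\tau$ of $\tau A_i(x)$. Each edge label has probability $(1+O(\delta_0))/8$, and we absorb the factor $1+O(\delta_0)$ into one endpoint.

Influences multiply along the chain. So $\Delta$ is a positive multiple of the value of an $O(\delta_0)$-perturbation. A sufficiently small absolute $\delta_0$ completes the proof. ∎

## 6 Robust queries and approximate counting

We use the approximate counting theorem of Stockmeyer (1985). The number of inputs accepted by a circuit can be estimated to relative error $\varepsilon$ in randomized time polynomial in its size and $1/\varepsilon$, with an NP oracle. Repetition makes the failure probability exponentially small.

For nominal tables $\theta$, let $\hat\theta=(1-\delta)\theta+\delta/2$. Every point within $\delta/2$ of $\hat\theta$ is a $\delta$-completion.

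### 6.1 Posterior thresholds

**Theorem 4** *Consider a Boolean network, evidence $e$, an unobserved node $H$, and a rational $0<q<1$. Suppose $\Pr(H=1\mid e)$ lies strictly on the same side of $q$ in all $\delta$-completions where it is defined. That side can be found in randomized time polynomial in the input size and $1/\delta$, with an NP oracle.*

*Proof.* At $\hat\theta$, mix the table of $H$ with the constant $1$, giving the constant weight $\delta/2$. This multiplies $\Pr(H=0,e)$ by $1-\delta/2$ and does not decrease $\Pr(H=1,e)$. Mixing with the constant $0$ has the symmetric effect.

Neither change crosses the threshold. So the posterior odds at $\hat\theta$ differ from $q/(1-q)$ by a factor of at least $1/(1-\delta/2)$. It suffices to estimate the two joint probabilities to relative error $\delta/10$. ∎

If robust tradeoffs at tolerance $0.05$ had such an algorithm, Theorem 2 would give $\mathrm{PP}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The polynomial hierarchy lies in $\mathrm P^{\mathrm{PP}}$ (Toda 1991), so it would collapse.

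### 6.2 Networks with few non-positive arcs

**Theorem 5** *Consider a $\delta$-robust Boolean instance with in-degree at most $r$, in which all but $k$ nominal tables are nondecreasing in every parent. Its sign can be found with an NP oracle in randomized time*

$$\bigl((2r+1)(1+2/\delta)\bigr)^{O(k)}\cdot\operatorname{poly}(\text{input size}).$$

*Proof.* At an exceptional node $V$, put $u(x)=\sum_ix_i/r$ and $v=(\hat\theta_V+ru)/(r+1)$. Both are nondecreasing probability tables, and $\hat\theta_V=(r+1)v-ru$. Expanding at all $k$ nodes gives

$$\Delta(\hat\theta)=\sum_Sc_S\Delta_S,\qquad\sum_S|c_S|=(2r+1)^k .$$

Each of the $2^k$ terms $\Delta_S$ is an influence in a network with only positive arcs. It is the probability, in the standard coupling, that raising $D$ changes $T$. The entries are rational, so approximate counting estimates it.

It remains to bound the cancellation. Fix $S$, and let $h_V$ be the difference between its table at $V$ and $\hat\theta_V$. The polynomial

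$$f(s)=\Delta\Bigl(\hat\theta+\frac\delta2\sum_Vs_Vh_V\Bigr)$$

is affine in each variable and has one sign on $[-1,1]^k$. Each coefficient is an average of $\pm f$ over the corners, so it is at most $|f(0)|$ in absolute value. Setting every $s_V=2/\delta$ gives

$$\Delta_S\le(1+2/\delta)^k\,|\Delta(\hat\theta)| .$$

Relative error $\frac12\bigl((2r+1)(1+2/\delta)\bigr)^{-k}$ in each term therefore determines the sign. ∎

By the arc count in Theorem 2, improving this to $2^{o(k)}$ for $r=3$ and $\delta=0.05$ would decide the sign of $\operatorname{gap}(\varphi)$ in randomized time $2^{o(\ell)}\operatorname{poly}(|\varphi|)$ with an NP oracle. Without robustness, Corollary 1 shows that one negative arc already suffices to encode exact inference.

## 7 Discussion

We have compared the cost of a sign with the cost of a number in two settings. With exact tables, the worst-case saving available from structure and signs is, up to polynomial overhead, that of factoring into blocks and discarding those without a tradeoff. With imprecise tables, robustness limits cancellation by a factor exponential in the number of non-positive arcs, and the general problem stays PP-complete.

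Liu and Wellman (1998) attach a new tradeoff to a given network and vary a parameter to estimate a probability. Step 1 of our reduction descends from that argument. Goldberg and Jerrum (2014) recover exact values from signs of the Tutte polynomial, also by modifying the graph. Bürgisser (2004) relates decision and evaluation through polynomial factors in an algebraic model. Theorem 1 keeps the graph, signs and state spaces fixed, and identifies which quantities the sign reveals.

Renooij et al. (2000) use articulation nodes to isolate tradeoffs, and Lemma 1 is in that spirit. Theorem 1(b) supplies a converse. Treewidth lower bounds for numerical inference are due to Chandrasekaran, Srebro and Harsha (2008) and to Kwisthout, Bodlaender and van der Gaag (2010).

Van der Gaag, Bodlaender and Feelders (2004) prove that monotonicity in a set of observable variables is $\mathrm{coNP}^{\mathrm{PP}}$-complete. De Campos and Cozman (2005) and Kwisthout and van der Gaag (2008) prove $\mathrm{NP}^{\mathrm{PP}}$-completeness for questions about whether some admissible parameters produce a given answer. Chan and Darwiche (2002) bound the sensitivity of posteriors to parameters. Theorems 2 and 3 concern a different situation, in which all admissible parameters are promised to give the same answer.

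Section 4 borrows coin pairing and majority restoration from von Neumann (1951; 1956), and bias reduction by linear codes from the literature on random number generators (Lacharme 2008). The additional step is the coupling that makes the residual error almost independent of the input.

Section 5 borrows polynomial codes and concatenation from Aharonov and Ben-Or (2008), and error detection from postselected quantum computation (Aliferis, Gottesman & Preskill 2008). Its change of edge basis resembles a step of Kennedy and Rychkov (2022). The closest hardness results are those of Fujii (2016) and Harley, Witteveen and Malz (2025), for postselected circuits subject to physical noise. Lemma 5 allows arbitrary small real perturbations of every tensor and preserves the sign of the contraction itself.

Our results are worst-case statements, and are compatible with the savings that incremental methods achieve on particular instances. The hard robust instances have very small influences, as one should expect, since sampling detects large ones. The constant $\delta_0$ is very small, and we have not optimized it. Two questions remain open: which subnetworks replace the cores when evidence is present, and how large the tolerance can be before robust tradeoffs become easier.
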